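# On banded random matrices with a constraint: a uniform formula for the spectral density and its band-centre peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real symmetric Gaussian matrices of even bandwidth $b$ with vanishing row sums, in the limit of infinite size, with off-diagonal variance $1/b$. We prove that as $b\to\infty$ the mean eigenvalue density equals $(1+o(1))\,[d_\infty(E)+\kappa/(b\sqrt{|E|})]$, uniformly on bounded sets of non-zero energies. Here $d_\infty$ is the density obtained by Stäring, Mehlig, Fyodorov and Luck [Phys. Rev. E **67**, 047101 (2003)], and $\kappa\approx0.4496$ is explicit. At bounded energies their formula therefore holds pointwise if and only if $b^2|E|\to\infty$. For every fixed even $b$, the density is asymptotic to a positive multiple of $|E|^{-1/2}$ at the band centre.

---

Random matrices with vanishing row sums describe disordered systems with a conservation law, such as master equations [1] and impedance networks [2]. The constraint ties each diagonal element to the rest of its row. Stäring, Mehlig, Fyodorov and Luck [3] found that these correlations drop out of the leading diagrams. For full matrices, and for wide bands, the mean density is then that of a matrix with an independent Gaussian diagonal.

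A banded matrix, however, almost annihilates every slowly varying vector. These long waves have no counterpart when the diagonal is independent. They carry little spectral weight, but this weight accumulates at one energy.

Here we determine how far the result of Ref. [3] can be strengthened. We prove that it holds pointwise, without smoothing in energy, outside a window of width of order $b^{-2}$ around the band centre. Inside the window it fails, and we obtain the formula that replaces it.

*Formulation of the problem.* Let $b\ge2$ be even, and call $\{x,y\}\subset\mathbb Z$ a bond if $0<|x-y|\le b/2$. The bonds carry independent centred Gaussian variables $J_{xy}=J_{yx}$ of variance $1/b$. Put

$$(Hu)_x=\sum_yJ_{xy}(u_x-u_y).\tag{1}$$

Up to a sign, which does not affect the distribution, this is the banded ensemble of Ref. [3] with $\sigma^2b=1$. The matrix size is sent to infinity first. As usual, the mean eigenvalue distribution then converges to the averaged spectral measure of $H$ at a site of $\mathbb Z$. We denote its density by $d_b$ and the ensemble average by $\langle\cdots\rangle$.

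The prediction of Ref. [3] is $d_\infty(E)=\pi^{-1}\operatorname{Im}m(E+i0)$, where $m(z)$ is the solution in the upper half-plane of

$$m=g(z+m),\qquad g(\zeta)=\int\frac{e^{-v^2/2}\,dv}{\sqrt{2\pi}\,(v-\zeta)}=i\int_0^\infty e^{i\zeta s-s^2/2}\,ds.\tag{2}$$

In particular $m(0)=i\mu$, where $\mu=\int_0^\infty e^{-\mu s-s^2/2}ds\approx0.7518$.

For full matrices, weak convergence to $d_\infty$ was proved in Ref. [4] and a local law in Ref. [5]. Variance profiles and extreme eigenvalues are treated in Refs. [6] and [7]. For band matrices without the constraint, pointwise convergence of the density has been proved by supersymmetry, for complex entries and a special variance profile [8]. We know of no earlier pointwise asymptotics for the ensemble (1) at large $b$.

Low-energy singularities are familiar for nearest-neighbour chains, with positive couplings [9] and with couplings of random sign [10]. For Cauchy couplings, Lloyd's argument [11] replaces each coupling by an imaginary constant and gives an inverse square root. Gaussian couplings admit no such exact replacement.

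We prove the following.

**Theorem 1.** *For every $E_0>0$ there is a constant $C$ such that, for all even $b\ge2$ and all $0<|E|\le E_0$,*

$$d_b(E)=\Big[d_\infty(E)+\frac{\kappa}{b\sqrt{|E|}}\Big]\big(1+\epsilon_b(E)\big),\qquad \kappa=\frac1\pi\sqrt{\frac3{2\mu}},\qquad|\epsilon_b(E)|\le Cb^{-1/21}.\tag{3}$$

**Theorem 2.** *For every even $b\ge2$ the density $d_b$ exists and is continuous at $E\ne0$. There are an absolute constant $C$ and numbers $\kappa_b\in[b^{-C},b^C]$ such that*

$$\big|d_b(E)-\kappa_b|E|^{-1/2}\big|\le b^C|E|^{-2/5},\qquad0<|E|\le1.\tag{4}$$

Thus $d_b\to d_\infty$ locally in $L^p$ for every $1\le p<2$, while $d_b\notin L^2$ for any $b$. With an independent standard Gaussian diagonal, the density is at most $(2\pi)^{-1/2}$ by Wegner's estimate [12]. The divergence is therefore caused by the correlations that the leading diagrams discard. We have not optimised the error exponents, and we make no claim about the binary networks also considered in Ref. [3].

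*Method.* We add small losses to the bonds, which respects the constraint. With losses, the averaged resolvent obeys an effective medium equation. The main task is to remove them again.

For a bond $e=\{x,y\}$ with $x<y$, write $\nabla_e=\delta_y-\delta_x$ and $\nabla_eu=u_y-u_x$. The dot product is bilinear, and $\|\cdot\|_\Delta$ is the $\ell^2$ norm on a set $\Delta$. Let $S_{xy}=1/b$ on bonds and $S_{xy}=0$ otherwise, and let $L=1-S=b^{-1}\sum_e\nabla_e\nabla_e^T$. For bounded deterministic losses $t_e\ge0$ and $\operatorname{Im}z>0$, put

$$\sigma_e=J_e-it_e/b,\qquad H_t=\sum_e\sigma_e\nabla_e\nabla_e^T,\qquad G=(H_t-z)^{-1}.\tag{5}$$

For a uniform loss $t_e=\tau$ we write $F(z,\tau)=\langle G_{00}\rangle$. With $u=G\delta_0$ we have $\partial_zF=\langle u\cdot u\rangle$ and $\partial_\tau F=i\langle u\cdot Lu\rangle$. The constants $c,C$ may change from line to line. Four facts are used throughout.

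First, there is the energy inequality

$$b^{-1}\sum_et_e|\nabla_eu|^2\le-\operatorname{Im}\,\bar u\cdot(H_t-z)u.\tag{6}$$

If $u=Gf$ with $f$ real, the right side is $\operatorname{Im}f\cdot Gf$.

Second, losses can be inserted by shifting Gaussian contours, an idea familiar from Ref. [13]. Let $\Phi$ be a polynomial in the $\sigma_e$ and the entries of $G$. For finitely supported $s\ge0$, Cauchy's theorem gives

$$\langle\Phi(t)\rangle=\langle W\Phi(t+s)\rangle,\qquad W=\prod_ee^{is_eJ_e+s_e^2/2b}.\tag{7}$$

Each factor of $W$ has mean one. If $s\le n^{-1/2}$ and $s$ is supported on the bonds among $O(n)$ sites, then $|W|\le C$.

Third, adding a constant loss $\eta$ on a finite set $\mathcal B$ of bonds reduces the field there. If $u$ and $u'$ are the responses to the same source before and after, then

$$\sum_{e\in\mathcal B}|\nabla_eu'|^2\le\sum_{e\in\mathcal B}|\nabla_eu|^2.\tag{8}$$

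Indeed, $\nabla u=(1-i\eta b^{-1}\nabla G\nabla^T)\nabla u'$ on $\mathcal B$, and the matrix in brackets has Hermitian part at least $1$.

Fourth, we need an estimate of Combes–Thomas type [14]. Let $\mathcal A$ be a symmetric matrix of range at most $b$, and let $\Delta$ be the set of indices within distance $n$ of $x$. Suppose that the entries in the rows of $\Delta$ are bounded by $\Theta$, and that $\|\mathcal Af\|\ge\nu\|f\|$ for $f$ supported in $\Delta$. Then

$$|u_x|\le2\nu^{-1}\|\mathcal Au\|_\Delta+Ce^{-c\nu n/\Theta b^2}\|u\|_\Delta.\tag{9}$$

To see this, take a cutoff $\chi$ of slope $c\nu/\Theta b^2$ and write $\nu\|\chi u\|\le\|\chi\mathcal Au\|+\|[\mathcal A,\chi]u\|$. The last term is at most $\nu/2$ times the norm of $u$ within distance $b$ of the support of $\chi$. Iteration with nested cutoffs gives (9). Taking $\nu=\operatorname{Im}z$ shows that all moments of $G_{x0}$ decay faster than any power, which justifies the infinite sums below.

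*Fixed bandwidth.* We prove Theorem 2 in three steps. In this section, losses are inserted on nearest-neighbour bonds only.

Put $(Du)_x=u_{x+1}-u_x$. For $e=\{x,y\}$ with $x<y$, let $\mathbf 1_e$ be the indicator of $[x,y-1]$. Then

$$H_t=D^TAD,\qquad A=\sum_e\sigma_e\mathbf 1_e\mathbf 1_e^T,\qquad-\operatorname{Im}A\ge b^{-1}\operatorname{diag}(t_{x,x+1}).$$

Let $\mathcal M$ be $2$ plus the largest $|J_e|$ in the region considered. We shall apply (9) in regions of $O(n)$ sites, with $\Theta\le(\beta\mathcal M)^C$ and $\nu\ge n^{-1/2}(\beta\mathcal M)^{-C}$ for some $\beta\ge b$. Distinguish whether or not $\mathcal M\le n^c$. The exponential in (9), multiplied by any fixed power of $\beta n\mathcal M$, then has mean at most

$$\varepsilon_\beta(n)=(\beta n)^C\exp(-n^c/\beta^C),\qquad\text{and}\qquad\sum_n\varepsilon_\beta(n)\le\beta^{C'}.$$

(i) *Regularity away from zero.* For $|z|\le E_0$, $0\le\tau\le1$ and $\beta=b+|z|^{-1}$, we claim that

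$$|F|+|\partial_zF|+|\partial_\tau F|\le\beta^C,\qquad C=C(E_0).\tag{10}$$

Let $n=|x|+2b$ and insert the loss $n^{-1/2}$ on $[-3n,3n]$. If $f$ is a unit vector supported in $[-2n,2n]$ and $f'=(H_t-z)f$, then

$$\|Df\|^2\le b\sqrt n\,\|f'\|,\qquad|z|\le\|f'\|+(b\mathcal M)^C\|Df\|.$$

Hence $\|f'\|\ge n^{-1/2}(\beta\mathcal M)^{-C}$. The same two estimates, applied to $u=G\delta_0$, give $\|u\|_{[-2n,2n]}\le\sqrt n\,(\beta\mathcal M)^C$. By (7) and (9), $|\langle u_xu_y\rangle|\le\varepsilon_\beta(|x|+1)$ for $|x-y|\le b$. Summation proves (10). In particular, $F(z,0)$ extends continuously to real $z\ne0$.

(ii) *The mean resistivity.* Let $A_\lambda$ be the restriction of the lossless $A$ to a finite interval $\lambda$, and let $T=(A_\lambda-i\epsilon)^{-1}$. By the contour shift, averages of polynomials in $J$ and $T$ have finite limits as $\epsilon\downarrow0$. These limits are understood below.

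Let $Y$ be a polynomial in $J$ of bounded degree, whose coefficients have absolute sum at most $b^C$. Put $n=|x-y|+1$ and insert the loss $n^{-1/2}$ within distance $n$ of $x$. There $T\delta_y$ has norm at most $b\sqrt n$, so (9) gives

$$|\langle YT_{xy}\rangle|\le\varepsilon_b(|x-y|+1).\tag{11}$$

For two intervals containing $[x-n,x+n]$, the difference of the two vectors $T\delta_y$ solves the homogeneous equation on $[x-n,x+n]$. Apply (9) to this difference if $|x-y|\le n$, and use (11) otherwise. It follows that there is a number $R$ with

$$|\langle(T\mathbf 1)_x\rangle-R|\le\varepsilon_b(n)\qquad\text{whenever }[x-n,x+n]\subset\lambda.\tag{12}$$

Thus $R=\lim|\lambda|^{-1}\langle\mathbf 1\cdot T\mathbf 1\rangle$. The symmetry $J\to-J$ makes $R$ purely imaginary. We claim that

$$b^{-C}\le\operatorname{Im}R\le b^C.\tag{13}$$

The upper bound follows from (11). The lower bound is obtained in the manner of Bogoliubov's inequality [15].

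Let $P_x$ be the projection on site $x$, and consider the variation $\dot A=P_xA+AP_x$. The matrix $D^T\dot AD$ is symmetric and finitely supported, with range at most $b/2$ and zero row sums. So the variation is generated by a linear vector field acting on the $J_e$ near $x$. It changes $(T\mathbf 1)_x$ at the rate

$$-T_{xx}-(T\mathbf 1)_x-2i\epsilon T_{xx}(T\mathbf 1)_x.$$

Gaussian integration by parts gives $\langle T_{xx}\rangle=\langle Y_x(T\mathbf 1)_x\rangle$, where $Y_x$ is a real quadratic polynomial of the kind allowed in (11). Since $\operatorname{Im}T\ge0$, the Cauchy–Schwarz inequality and (11) yield

$$\langle\operatorname{tr}\operatorname{Im}T\rangle^2\le\langle Y\cdot(\operatorname{Im}T)Y\rangle\,\langle\mathbf 1\cdot(\operatorname{Im}T)\mathbf 1\rangle\le b^C|\lambda|\,\operatorname{Im}\langle\mathbf 1\cdot T\mathbf 1\rangle.$$

It remains to bound the left side from below. We have $|\lambda|=\langle\operatorname{tr}A_\lambda T\rangle=\sum_e\langle J_eT_e\rangle$, where $T_e=\mathbf 1_e\cdot T\mathbf 1_e$. Each non-zero $T_e$ equals $(J_e-\zeta/\sqrt b)^{-1}$, with $\operatorname{Im}\zeta>0$ and $\zeta$ independent of $J_e$. Averaging over $J_e$ turns $J_eT_e$ into $1+\zeta g(\zeta)$, and $T_e$ into $\sqrt b\,g(\zeta)$. Now

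$$\operatorname{Re}[1+\zeta g(\zeta)]\le C\operatorname{Im}g(\zeta).$$

On the real axis this holds because the right side is positive and the left side is asymptotic to $-\zeta^{-2}$. It extends to the half-plane because both sides are bounded and harmonic. Hence $|\lambda|\le C\sum_e\operatorname{Im}\langle T_e\rangle\le Cb^3\langle\operatorname{tr}\operatorname{Im}T\rangle$, and (13) follows.

(iii) *Ohm's law for long waves.* Let $|z|\le1$ and $\ell=\lceil|z|^{-1/2}\rceil$. By (10), we may assume that $\ell$ exceeds a large fixed power of $b$. Let $P$ denote any bound of the form $(b\log\ell)^C$. Choose $n=\lceil b\log\ell\rceil^{C_0}$, with $C_0$ so large that the decay factors at distance $n$ in (9) and (12) are below $\ell^{-10}$.

We argue on the event that the relevant $|J_e|$ are at most $\log\ell$. The complement has probability smaller than any power of $1/\ell$. All quantities below are bounded by powers of $\ell\mathcal M$, so its contribution is negligible.

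We allow a background loss $t^0\le1$ on nearest-neighbour bonds, with $\sum_et^0_e\le C\sqrt\ell$. Let $u=G\delta_0$ and $j=ADu$, so that $D^Tj=zu+\delta_0$. Denote their averages in this background by $u^{\rm av}$ and $j^{\rm av}$.

Fix $x$. Using (7), raise the loss to at least $\ell^{-1/2}$ within distance $2\ell$ of $0$ and of $x$, and to at least $n^{-1/2}$ within distance $3n$ of $x$. On $[x-\ell,x+\ell]$, every sequence $f$ satisfies

$$\|f\|_\infty+\ell\|Df\|_\infty\le C\ell^{-1/2}\|f\|_2+C\ell\|DD^Tf\|_1.\tag{14}$$

Apply this to $f=j+\mathbf 1_{[0,\infty)}$, for which $D^Tf=zu$, and bound $Du$ by (6). On the same interval we obtain

$$\|j\|_\infty+\ell\|zu\|_\infty\le P\mathcal J,\qquad\mathcal J=1+\ell^{-1/4}(\operatorname{Im}u_0)^{1/2}.\tag{15}$$

The same bound around $0$ gives $|u_0|\le P\ell\mathcal J$, and hence $\mathcal J\le P\ell^{1/2}$. By (9), $|Du|\le P\mathcal J$ within distance $2n$ of $x$.

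Next we show that $j_x$ depends only weakly on the disorder near $x$. Let $U=-GD^TA\delta_x$ and $q=\delta_x+DU$. This is the field of a unit battery at $x$, and $D^TAq=zU$. Since $\bar q\cdot Aq=(Aq)_x+z\|U\|^2$, we have

$$\|q\|_{[x-2\ell,x+2\ell]}^2\le b\sqrt\ell\,|(Aq)_x|.$$

On the other hand, (14) gives $|Aq|\le P\ell^{-1/2}\|q\|_{[x-2\ell,x+2\ell]}+C/\ell$ on $[x-\ell,x+\ell]$. Together these bounds give $|Aq|\le P\ell^{-1/2}$ there. By (9), $|q|\le P\ell^{-1/2}$ within distance $2n$ of $x$.

Let $\lambda=[x-n,x+n]$. Resample the $J_e$ that enter $A_\lambda$, and mark the new quantities by a tilde. The resolvent identity and the symmetry of $G$ give

$$|j_x-\tilde j_x|=|q\cdot(A-\tilde A)D\tilde u|\le P\ell^{-1/2}\tilde{\mathcal J}.\tag{16}$$

Applying (9) to $Du-A_\lambda^{-1}j$, and then using (15), we also find

$$(Du)_x=r_xj_x+O(P\mathcal J/\ell)+O(P)\mathbf 1_{|x|\le n},\qquad r_x=(A_\lambda^{-1}\mathbf 1)_x,\quad|r_x|\le P.$$

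Let $W_1$ be the factor of $W$ belonging to the resampled bonds, and let $R_x=\langle W_1r_x\rangle$. By independence, $\langle W(r_x-R_x)\tilde j_x\rangle=0$. Moreover, $R_x$ is the mean of $r_x$ in the background $t^0$, and its derivatives in $t^0$ are bounded by $P$ after a contour shift. By (12), $|R_x-R|\le P\sum_{y\in\lambda}t^0_{y,y+1}+\ell^{-10}$. Combining these facts with (16) gives

$$Du^{\rm av}=Rj^{\rm av}+f_1+f_2,\qquad\ell\|f_1\|_\infty+\|f_2\|_1\le P\ell^{1/2}\sup_x\langle\mathcal J\rangle.\tag{17}$$

Hence $(D^TD-zR)u^{\rm av}=R\delta_0+D^T(f_1+f_2)$. The Green function of $D^TD-zR$ is $e^{-\omega|x|}/(2\sinh\omega)$, where $2\cosh\omega-2=-zR$. By (13), $\operatorname{Re}(-zR)\ge0$ and $\operatorname{Re}\omega\ge1/(P\ell)$. Its gradient is therefore bounded, and has $\ell^1$ norm at most $P\ell$. We conclude that

$$\Big|u_0^{\rm av}-\frac R{2\sqrt{-zR}}\Big|\le P\ell^{1/2}\sup_x\langle\mathcal J\rangle.\tag{18}$$

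We use (18) twice. The bound $\mathcal J\le P\ell^{1/2}$ shows that $|u_0^{\rm av}|\le P\ell$ in every allowed background. Now take $t^0=0$. The raised losses are then themselves an allowed background, so $\langle\mathcal J\rangle\le P\ell^{1/4}$. Thus

$$F(z,0)=\frac R{2\sqrt{-zR}}+O(P\ell^{3/4}).$$

This excludes an atom at zero, and proves Theorem 2 with $\kappa_b=\pi^{-1}\sqrt{\operatorname{Im}R/8}$. ∎

*The resolvent in a lossy window.* From now on $b$ is large, $|z|\le E_0+1$ and $0<\operatorname{Im}z\le1/b$. Constants may depend on $E_0$.

By (2), $|g|\le\sqrt{\pi/2}$ and $|g'|\le1$ on the closed upper half-plane, and $\operatorname{Im}g\ge c$ on its bounded subsets. Also $|g'(\zeta)|\le1-c'$ if $\operatorname{Im}\zeta\ge c$. Hence $m$ is Lipschitz on bounded sets and $\operatorname{Im}m\ge c$. Put

$$v_x=\sum_yJ_{xy},\qquad\zeta=z+m,\qquad\gamma_x=\frac1{v_x-\zeta},\qquad m_2=\langle\gamma_x^2\rangle=g'(\zeta)=-1-\zeta m.$$

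Then $\langle\gamma_x\rangle=m$ and $|m_2|\le1-c$. Furthermore $|m|^2\le\langle|\gamma_x|^2\rangle=\operatorname{Im}m/\operatorname{Im}\zeta\le1$. The Gaussian vector $(v_x)$ has covariance $1+S\le2$, so Gaussian concentration applies to it with absolute constants.

Let $\Lambda$ be an interval of $b\lceil\log b\rceil^2$ sites, and let $\eta_0=|\Lambda|^{-1/2}$. Let $Q$ project orthogonally on the vectors supported in $\Lambda$ with zero sum, and put $\Gamma=QGQ$.

We write $X\prec Y$ if, for all $\epsilon,p>0$, the probability that $|X|>b^\epsilon Y$ is $O(b^{-p})$. This is required conditionally on the $J_e$ with $e\not\subset\Lambda$, uniformly in them and in all other parameters.

**Lemma.** *Suppose that $t_e=\eta\in[\eta_0,1]$ for all $e\subset\Lambda$, the other losses being arbitrary. For $x,y$ in the middle half of $\Lambda$,*

$$\Gamma_{xy}-\delta_{xy}\gamma_x\prec b^{-1/10}+\eta.\tag{19}$$

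*Proof.* We use Meyer's inequality [16]. For smooth functions $U_e$ indexed by a finite set of bonds, for $2\le p<\infty$, and with $\partial_e=\partial/\partial J_e$,

$$\Big\|\sum_e\big(J_eU_e-b^{-1}\partial_eU_e\big)\Big\|_{L^p}\le C_p\Big\|\Big(b^{-1}\sum_e|U_e|^2+b^{-2}\sum_{e,f}|\partial_fU_e|^2\Big)^{1/2}\Big\|_{L^p}.\tag{20}$$

Both $e$ and $f$ run over the given set.

Any $b/2$ consecutive sites are mutually connected. This gives the Poincaré inequality $\|Qu\|^2\le C(\log b)^4\,b^{-1}\sum_{e\subset\Lambda}|\nabla_eu|^2$. With (6), it implies

$$\|\Gamma\|\le\frac{C(\log b)^4}\eta,\qquad\sum_k|\Gamma_{ky}|^2\le\frac{C(\log b)^4}\eta\,|\Gamma_{yy}|.\tag{21}$$

Assume for the moment that $\Gamma_{xy}\prec\Phi:=b^{1/200}$ on a subinterval, and work at distance at least $b$ from its ends. By (21), $b^{-1}\sum_k|\Gamma_{ky}|^2\prec\Psi^2$, where $\Psi=\Phi^{1/2}b^{-1/4}$.

The vectors $GQ\delta_y$ and $\Gamma\delta_y$ differ by a constant on $\Lambda$. Hence $((H_t-z)\Gamma)_{xy}=\delta_{xy}+c_y$, with $c_y$ independent of $x$. Averaging over an interval $I$ of $b$ sites $x$ gives $c_y\prec\Psi$, because $\|H\mathbf 1_I\|\prec\sqrt b$.

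Apply (20) to $\sum_kJ_{xk}\Gamma_{ky}$, using

$$\partial_{xl}\Gamma_{ky}=-(\Gamma_{kx}-\Gamma_{kl})(\Gamma_{xy}-\Gamma_{ly}).$$

With $\hat m_x=\sum_kS_{xk}\Gamma_{kk}$ and $\zeta_x=z+i\eta+\hat m_x$, the result is

$$(v_x-\zeta_x)\Gamma_{xy}-\delta_{xy}\prec\Phi\Psi.\tag{22}$$

In particular $|v_x-\zeta_x|^{-1}\prec\Phi$. Since $\operatorname{Im}\zeta_x\ge0$, we may replace $\Gamma_{xx}$ by $(v_x-\zeta_x-ib^{-1/9})^{-1}$, with an error $\prec\Phi^2b^{-1/9}$.

Since $\hat m_{x+1}-\hat m_x\prec\Phi/b$, freezing $\zeta_x$ on intervals of about $b^{2/3}$ sites costs $\Phi b^{-1/9}$. On such an interval, Gaussian concentration replaces the empirical mean of $(v_x-\xi)^{-1}$ by $g(\xi)$, with an error $\prec b^{2/9-1/3}$. By a net argument, this holds simultaneously for all $|\xi|\le b$ with $\operatorname{Im}\xi\ge b^{-1/9}$. As $g$ is Lipschitz, we obtain

$$\hat m_x-\sum_kS_{xk}\,g(z+i\eta+\hat m_k)\prec b^{-1/10}.$$

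Iterate this relation, shrinking the interval by $b$ each time. One iteration gives $|\hat m_x|\le2$, and a second gives $\operatorname{Im}\hat m_x\ge c$. Each further iteration contracts $\max|\hat m_x-m(z+i\eta)|$ by a factor $1-c'$, up to the stated error. After $C\log b$ iterations this maximum is $\prec b^{-1/10}$. Now (22) gives (19), and in particular $\Gamma_{xy}\prec1$, on the smaller interval.

The assumption is removed by a standard bootstrap [17]. It holds at $\eta=1$ by (21). By (6), $\eta|f\cdot\Gamma f|$ is non-decreasing in $\eta$ for real $f$. By polarisation, the bound $\Gamma_{xy}\prec1$ at $\eta$ therefore implies the assumption down to $\eta/\Phi$. At most $101$ steps reach $\eta_0$, and together they remove only $O(b\log b)$ sites. ∎

*The effective medium.* Let $I$ be an interval of $b$ sites at the centre of $\Lambda=\Lambda_I$. In this section the loss on $\Lambda$ is a constant $\eta\in[\eta_0,2b^{-1/10}]$, and all sites lie within distance $O(b)$ of $I$. Put

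$$u=G\delta_0,\qquad p=Su,\qquad w=Lu,\qquad\mathcal N_I^2=b^{-1}\sum_{e\subset\Lambda}|\nabla_eu|^2+\mathbf 1_{0\in\Lambda}.$$

Let $u_I$ be the mean of $u$ over $I$. Near $I$, both $u-u_I$ and $w$ have norm at most $C\mathcal N_I$. The letter $\vartheta$ denotes any deterministic quantity that is $O(b^{-1/10+\epsilon})$ for every $\epsilon>0$.

Exceptional events cause no difficulty. By the resolvent identity and (21), two configurations that differ only inside $\Lambda$ satisfy $\mathcal N_I(J)\le(1+b^C|J-J'|)\,\mathcal N_I(J')$. Given the exterior, every $L^p$ norm of $\mathcal N_I$ is thus within a factor $O(b^C)$ of its $L^2$ norm. A factor $\prec1$ with polynomially bounded moments therefore increases $\langle\mathcal N_I^2\rangle$ by a factor of at most $O(b^\epsilon)$.

We use three definitions.

- A random variable is *negligible* if its $L^2$ norm is at most $\vartheta\sqrt b\,\|\mathcal N_I\|_{L^2}$.
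- We write $X\simeq X'$ if $\sum_x\chi_x(X_x-X'_x)$ is negligible, uniformly over deterministic $|\chi_x|\le1$ supported near $I$.
- A field is *smooth* if it has the form $Y_x=b^{-1}\sum_k\chi_{xk}\xi_k$, with $O(b)$ terms, bounded deterministic $\chi_{xk}$, and $\|\xi\|\prec\mathcal N_I$.

Below, $f$ and $\phi$ are functions of $v_x$ which, with their derivatives, grow at most exponentially. Concentration gives $\sum_x\chi_x(f(v_x)-\langle f\rangle)\prec\sqrt b$. Hence $fY\simeq\langle f\rangle Y$ for smooth $Y$. Also, if $X\simeq X'$ and $Y$ is smooth, the Cauchy–Schwarz inequality in $k$ gives

$$\Big\langle\Big|\sum_{x\in I}Y_x(X_x-X'_x)\Big|\Big\rangle\le\vartheta\langle\mathcal N_I^2\rangle.\tag{23}$$

The fields $p-u_I$ and $h=S[(\gamma-m)(u-u_I)]$ are smooth. So is $a=zp-h$. Indeed,

$$zp_x=(H_tS\delta_x)\cdot(u-u_I)-S_{x0}\prec b^{-1/2}\mathcal N_I,$$

and the constant $zu_I$ then obeys the same bound.

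For deterministic $|\chi_{xy}|\le1$, we claim that

$$\sum_{x,y}\chi_{xy}\Big\{\phi_xJ_{xy}-S_{xy}\big[\phi'_x-(\gamma_x+\gamma_y)\phi_x\big]\Big\}(u_x-u_y)\quad\text{is negligible.}\tag{24}$$

To see this, put $\Gamma_{ef}=\nabla_e\cdot\Gamma\nabla_f$ for bonds $e,f$. Then $\partial_f\nabla_eu=-\Gamma_{ef}\nabla_fu$, and (6) and (19) give $\sum_e|\Gamma_{ef}|^2\prec b/\eta_0$. By (20) with $p=2$, replacing $J_e$ by $b^{-1}\partial_e$ costs at most $O(b^{1/4+\epsilon})\|\mathcal N_I\|_{L^2}$. By (19), replacing $\Gamma_{ee}$ by $\gamma_x+\gamma_y$ has a negligible cost. This proves (24).

Take $\chi_{xy}=\chi_x$ and use the identities

$$\begin{aligned}\sum_yJ_{xy}(u_x-u_y)&=(z+i\eta)w_x+zp_x+\delta_{x0},\\ \sum_yS_{xy}\gamma_y(u_x-u_y)&=mw_x-h_x+(S\gamma-m)_x(u_x-u_I),\end{aligned}\tag{25}$$

in which $(S\gamma-m)_x\prec b^{-1/2}$. We obtain $[\phi'-(\gamma+\zeta)\phi]\,w\simeq\langle\phi\rangle a$.

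Given $f$, solve $\psi'-\zeta\psi=f\gamma$ with $\psi(0)=0$, and take $\phi=(v-\zeta)\psi$. The square bracket then equals $f$, and Gaussian integration by parts gives $\langle\phi\rangle=\langle f\gamma\rangle$. Therefore

$$fw\simeq\langle f\gamma\rangle\,a.\tag{26}$$

The choices $f=1$ and $f=\gamma$ show that

$$(\gamma-m)w\simeq-\alpha w,\qquad\alpha=m-m_2/m=m^{-1}+2m+z.\tag{27}$$

Testing this against $\chi_y=bS_{xy}$, and writing $u-u_I=w+(p-u_I)$ in $h$, we also find

$$\big\|a_x-((z+\alpha L)p)_x\big\|_{L^2}\le\vartheta b^{-1/2}\|\mathcal N_I\|_{L^2}.\tag{28}$$

We need two consequences. The first is linear in $u$. Define the residual current

$$\rho_{xy}=\sigma_{xy}(u_x-u_y)-S_{xy}\big[\alpha(w_x-w_y)-2m(u_x-u_y)\big].$$

For antisymmetric deterministic $|\chi_{xy}|\le1$,

$$\sum_{x,y}\chi_{xy}\rho_{xy}\quad\text{is negligible.}\tag{29}$$

Indeed, (24) with $\phi=1$ replaces $\sum\chi_{xy}\sigma_{xy}(u_x-u_y)$ by $-2\sum\chi_{xy}S_{xy}\gamma_x(u_x-u_y)$. Write

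$$\gamma_x(u_x-u_y)=m(u_x-u_y)+(\gamma_x-m)w_x+(\gamma_x-m)(p_x-u_y).$$

The second term is evaluated by (27). The third drops out because $\sum_y\chi_{xy}S_{xy}(p_x-u_y)$ is smooth. This proves (29).

The second consequence is quadratic in $u$. Let $W$ be the weight in (7) for the loss $\eta_0$ on $\Lambda$, and let $V_x=\sum_yS_{xy}(u_y-p_x)^2$. Then

$$\Big|\Big\langle W\sum_{x\in I}\big[w_x^2-m_2V_x-m_2((z+\alpha L)p)_x^2\big]\Big\rangle\Big|\le\vartheta\langle\mathcal N_I^2\rangle+C\,\mathbf 1_{0\in I}\|\mathcal N_I\|_{L^2}.\tag{30}$$

To prove this, integrate by parts in $\langle W\sum_{x\in I}\phi_xw_x\sum_yJ_{xy}(u_x-u_y)\rangle$. The derivative of $W$ carries the small factor $\eta_0$. By (19), $\partial_{xy}w_x=-\gamma_x(u_x-u_y)$ up to an error $\prec b^{-1/10}|u_x-u_y|$. Also $\sum_yS_{xy}(u_x-u_y)^2=w_x^2+V_x$. Using (25), we find that

$$\Big\langle W\sum_{x\in I}\big\{[\phi'-(2\gamma+\zeta)\phi]\,w^2-\phi\gamma V-\phi wa\big\}_x\Big\rangle$$

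is bounded by the right side of (30), whose last term accounts for the source.

Choose $\phi=(v-\zeta)^2\psi$ with $\psi'-\zeta\psi=\gamma^2$. The square bracket is then $1$, and $\langle\phi\gamma\rangle=m_2$. Since $V_x=\frac12\sum_{y,y'}S_{xy}S_{xy'}(u_y-u_{y'})^2$, concentration of the sum over $x$ at fixed $y,y'$ replaces $\phi\gamma V$ by $m_2V$. By (23) and (26), $\phi wa$ may be replaced by $m_2a^2$. Now (28) gives (30).

*Removing the losses.* We return to a uniform loss $0<\tau\le\tau_0:=b^{-1/10}$ on the whole line, and put

$$\mathcal E=1+\tau^{-1}\operatorname{Im}F(z,\tau),\qquad B=1+b^{-1}|z|^{-1/2}.$$

Partition $\mathbb Z$ into intervals $I$ of $b$ sites. By (6), $\sum_I\langle\mathcal N_I^2\rangle\le C(\log b)^2\mathcal E$. With $(\operatorname{div}\rho)_x=\sum_y\rho_{xy}$, the equation for $u$ reads

$$Ku=\delta_0-\operatorname{div}\rho,\qquad K=\alpha L^2-2mL-z.\tag{31}$$

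We claim that

$$|\langle S\psi\cdot\operatorname{div}\rho\rangle|\le\begin{cases}\vartheta\,\mathcal E^{1/2}(\bar\psi\cdot L\psi)^{1/2}&\text{for deterministic }\psi\in\ell^2,\\ \vartheta\,\mathcal E&\text{for }\psi_x=u_{x+s},\ s\in\mathbb Z.\end{cases}\tag{32}$$

After summation by parts, the bonds with left end in $I$ contribute

$$b^{-1}\sum_k(\psi_k-\psi_I)Z_k,\qquad Z_k=\sum_{x\in I,\ y>x}b\,(S_{xk}-S_{yk})\rho_{xy},$$

where $\psi_I$ is the mean of $\psi$ over $I$ and only $O(b)$ values of $k$ occur. Use (7) to add the loss $\eta_0$ to the bonds inside $\Lambda_I$. In the second case, add it to the bonds inside either $\Lambda_I$ or $\Lambda_{I+s}$. Each $Z_k$ is then negligible by (29). Apply the Cauchy–Schwarz inequality, return to the original loss by (8), and sum over $I$. This proves (32).

We next estimate $K^{-1}$. The symbol of $S$ is

$$\hat S(k)=\frac1b\Big[\frac{\sin((b+1)k/2)}{\sin(k/2)}-1\Big].$$

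For large $b$ and $q=b|k|\le b\pi$, it satisfies

$$\hat L\asymp\min(q^2,1),\qquad\hat L\le\tfrac32,\qquad|\hat S|\le\frac C{1+q},\qquad|\hat S'|\le Cb\min(q,q^{-1}).$$

Since $|m|\le1$, we have $-\operatorname{Im}(\alpha\hat L-2m)\ge(2-\hat L)\operatorname{Im}m-\hat L\operatorname{Im}z\ge c$. Hence

$$|\hat K|\ge c(\hat L+|z|),\qquad\int_{-\pi}^\pi|\hat K|^{-1}dk\le CB.$$

The convolution kernels of $z/K$ and $L/K$ have bounded $\ell^1$ norms. This follows from Carlson's inequality $\|f\|_1\le C\|\hat f\|_2+C\|\hat f\|_2^{1/2}\|\hat f'\|_2^{1/2}$, after subtracting from each symbol its value at $\hat L=1$. For $z/K$, the two squared norms are $O(|z|^{1/2}/b)$ and $O(b/|z|^{1/2})$. For $(\alpha L-2m)^{-1}$ they are $O(1/b)$ and $O(b)$. Finally, $L/K=(1+z/K)(\alpha L-2m)^{-1}$.

We can now compute $F$. Taking $\psi=K^{-1}\delta_x$ in (32) gives

$$|\langle p_x\rangle-(SK^{-1})_{x0}|\le\vartheta\sqrt{B\mathcal E}.\tag{33}$$

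By translation invariance, $F=\langle L\delta_0\cdot GL\delta_0\rangle+\langle((2-S)p)_0\rangle$. By (7) and (19), the first term is $\langle W\gamma_0\rangle+O(\vartheta)=m+O(\vartheta)$. By (33), the second is $\int(1-\hat L^2)\hat K^{-1}dk/2\pi$, up to $\vartheta\sqrt{B\mathcal E}$.

The region $q>1$ contributes $O(b^{-1}\log b)$ to this integral. For $q\le1$ we have $\hat L=(b+1)(b+2)k^2/24+O(q^4)$, and $m=i\mu+O(|z|)$. The integrand there differs by $O(1)$ from

$$\big[-i\mu(b+1)(b+2)k^2/12-z\big]^{-1}.$$

Integrating this over the real line, at a further cost $O(1/b)$, we arrive at

$$|F(z,\tau)-F_*(z)|\le\vartheta\sqrt{B\mathcal E}+CB/b,\qquad F_*(z)=m(z)+\sqrt{\frac3\mu}\,\frac{e^{i\pi/4}}{b\sqrt{-z}}.\tag{34}$$

This estimate deteriorates as $\tau\to0$, so we also control $\partial_\tau F=i\langle u\cdot Lu\rangle$. Sum (30) over $I$, using (7), (8) and $\sum_xV_x=u\cdot(1-S^2)u$. The result is

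$$(1-m_2)\langle u\cdot Lu\rangle=\langle u\cdot\Pi p\rangle+O(\vartheta\mathcal E+\sqrt{\mathcal E}),\qquad\Pi=(1+m_2)L+m_2(z+\alpha L)^2S.$$

The operator $\Omega=\Pi/K$ is a convolution with bounded $\ell^1$ norm. By (31),

$$u\cdot\Pi p=(\Omega p)_0-S\Omega u\cdot\operatorname{div}\rho.$$

The mean of the first term is bounded by means of (33). The second term is a summable combination of the expressions in the second line of (32). Since $|1-m_2|\ge c$,

$$|\partial_\tau F|\le C\big(B+\sqrt{B\mathcal E}\big)+\vartheta\mathcal E.\tag{35}$$

The energy inequality alone gives only $|\partial_\tau F|\le\mathcal E$. The extra factor $\vartheta$ allows us to lower $\tau$ by any fixed power of $b$.

At $\tau=\tau_0$, (34) gives first $|F|\le CB$, and then $|F-F_*|\le\vartheta b^{1/20}B$. For smaller $\tau$, as long as $|F-F_*|\le B$, we have $\mathcal E\le CB/\tau$. Then (35) gives

$$|\partial_\tau F|\le CB\big(\tau^{-1/2}+\vartheta\tau^{-1}\big).$$

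For any fixed $C_1$, the integral of this bound over $[b^{-C_1},\tau_0]$ is $O(b^{-1/21}B)$. By continuity, $|F-F_*|\le Cb^{-1/21}B$ on that whole interval. If $|z|\ge b^{-C_2}$ and $C_1$ is large enough in terms of $C_2$, then (10) carries the estimate to $\tau=0$.

On the real axis,

$$\pi^{-1}\operatorname{Im}F_*(E+i0)=d_\infty(E)+\frac{\kappa}{b\sqrt{|E|}}\asymp B.$$

This proves (3) for large $b$ and $b^{-C_2}\le|E|\le E_0$, for every fixed $C_2$.

Finally, use Theorem 2 to choose $C_2\ge4$ such that $\sqrt{|E|}\,d_b(E)=\kappa_b+O(b^{-2})$ for $|E|\le b^{-C_2}$. Comparison with (3) at $|E|=b^{-C_2}$ gives $b\kappa_b=\kappa+O(b^{-1/21})$, and (3) follows for all smaller $|E|$. The finitely many remaining values of $b$ are covered by Theorem 2, after enlarging $C$. This proves Theorem 1. ∎

**References**

[1] A. J. Bray and G. J. Rodgers, Phys. Rev. B **38**, 11461 (1988).

[2] Y. V. Fyodorov, J. Phys. A **32**, 7429 (1999).

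[3] J. Stäring, B. Mehlig, Y. V. Fyodorov and J. M. Luck, Phys. Rev. E **67**, 047101 (2003); arXiv:cond-mat/0301127.

[4] W. Bryc, A. Dembo and T. Jiang, Ann. Probab. **34**, 1 (2006).

[5] J. Huang and B. Landon, arXiv:1510.06390.

[6] A. Chatterjee and R. S. Hazra, arXiv:2011.07912.

[7] A. Campbell, K. Luh and S. O'Rourke, arXiv:2610.09076.

[8] M. Disertori, H. Pinson and T. Spencer, arXiv:math-ph/0111047; M. Shcherbina and T. Shcherbina, arXiv:1603.08476; M. Disertori, M. Lohmann and S. Sodin, arXiv:1810.13150.

[9] S. Alexander, J. Bernasconi, W. R. Schneider and R. Orbach, Rev. Mod. Phys. **53**, 175 (1981).

[10] R. B. Stinchcombe and I. R. Pimentel, Phys. Rev. B **38**, 4980 (1988).

[11] P. Lloyd, J. Phys. C **2**, 1717 (1969).

[12] F. Wegner, Z. Phys. B **44**, 9 (1981).

[13] F. Constantinescu, J. Fröhlich and T. Spencer, J. Stat. Phys. **34**, 571 (1984).

[14] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

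[15] See N. D. Mermin and H. Wagner, Phys. Rev. Lett. **17**, 1133 (1966). Rescalings of matrix elements were used for band matrices by J. Schenker, Commun. Math. Phys. **290**, 1065 (2009).

[16] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. (Springer, 2006), Sec. 1.5.

[17] F. Benaych-Georges and A. Knowles, arXiv:1601.04055.
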